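\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Le}{\mathrm{Le}}

\title{Sharp minimax estimation of the\\ Patient Weighted While-Alive Estimand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When recurrent events in a clinical trial are stopped by death, the patient weighted while-alive estimand is the mean of the individual numbers of events per unit of time alive. Ragni, Martinussen and Scheike gave a root-$n$ normal limit for an estimator that is optimal within a linear class of augmentations. We show that, for the untransformed rate, this limit fails in standard multi-state models because early deaths make the variance infinite, and we develop the theory that replaces it. Cross-fitted augmented estimators have asymptotic variance $c_a\log n/(2n)$, with an explicit constant $c_a$. A polynomial correction for early deaths divides this variance by $1+\beta$ under H\"older smoothness $\beta$. Under analytic smoothness it reduces the variance to $2c_a\log\log n/n$. The corrected estimator attains the local minimax mean squared error up to an additive $O(1/n)$ in the first case and $o(1/n)$ in the second, and its Wald intervals are asymptotically valid. For transformed rates with finite variance, the same construction attains the semiparametric efficiency bound with no model for the transition intensities.
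\end{abstract}

\section{Introduction}

In a trial with repeated hospitalizations, a treatment that prolongs life also leaves more time for events to occur. While-alive estimands account for this by relating events to time alive \citep{schmidli}. The exposure-weighted version is a ratio of two means. It was studied nonparametrically by \citet{mao}, and doubly robust estimators were given by \citet{fang}. Efficient estimation of the mean number of events is treated by \citet{baer}, \citet{rytgaard} and \citet{cortese}.

The \emph{patient weighted while-alive} (PWWA) estimand is instead the mean of an individual ratio, possibly transformed by a function $g$. The strongest result we know for it is Theorem 4.1 of \citet{ragni}, in the numbering of the arXiv version. Under randomization and independent censoring, it asserts root-$n$ asymptotic linearity and normality of an augmented inverse probability weighted estimator. That estimator is optimal only among linear augmentations. The theorem also tacitly requires a finite second moment. The skewness of the ratio was noted by \citet{schmidli} and \citet{ragni}, but we shall see that its variance is typically infinite. This concerns $g(y)=y$, which defines the original estimand and is used in both applications of \citet{ragni}.

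Means with infinite variance have been studied in other settings. \citet{peng} estimates the contribution of the tail separately, and \citet{khan} show that small denominators can rule out root-$n$ rates. \citet{ma} and \citet{sasaki} trim small denominators and remove the bias by polynomial approximation; our correction is a version of their idea. For uncensored regression problems with an infinite efficiency bound, \citet{mou} determine the local minimax risk up to a constant factor. \citet{zhu} obtain a leading constant in a logarithmic regime of a different problem. These results do not cover censored event histories.

In this paper we prove a limit theorem for the PWWA estimand that covers both finite and infinite variance (Theorem \ref{thm:clt}). With finite variance the estimator is fully efficient. That part combines the augmentation theory of \citet{bang} and \citet{tsiatis} with cross-fitting \citep{chern,westling}. The main contribution concerns the untransformed rate. We determine its local minimax risk with the exact leading constant and, for analytic models, also the exact second term, and we give an estimator that attains it (Theorem \ref{thm:minimax}).

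Section \ref{sec:setup} sets out the model. Section \ref{sec:eif} recalls the efficient influence function and shows when its variance is infinite. Section \ref{sec:est} gives the estimator and the two theorems. Section \ref{sec:ex} treats a frailty model, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendices.

\section{The Patient Weighted While-Alive Estimand}\label{sec:setup}

The full data $Z$ consist of a binary treatment $A$, a covariate vector $L$, a death time $T_D>0$, and a counting process $N$ of recurrent events stopped at $T_D$. A patient starts in state $0$ and moves from state $k$ either to $k+1$ or to the death state $D$. The number of events need not be bounded. Let $\F_r$ be the history up to time $r$, including $(A,L)$.

Fix an arm $a$ and a horizon $t$. Put $I=\I(A=a)$ and $T=T_D\wedge t$, and write $\PP_a$ and $\E_a$ for probability and expectation given $A=a$. In a randomized trial the PWWA estimand is
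\[
\psi=\psi(P)=\E_aY,\qquad Y=g\{N(T)/T\}.
\]
The observation $O$ is $Z$ followed up to a censoring time $C$, and we have $n$ independent copies of $O$. Throughout we assume the following.
\begin{enumerate}
\item[(C1)] $A$ is independent of $L$, with known $\pi_a=\PP(A=a)\in(0,1)$. The time $C$ is independent of $Z$ and has a bounded hazard on $[0,t]$. Moreover, $\PP_a(T_D>t)>0$.
\end{enumerate}
Let $K=e^{-\Lambda}$ be the unknown survival function of $C$, and put $p_0=\pi_aK(t)\PP_a(T_D>t)>0$. Define
\[
\Delta=\I(C\ge T),\quad J(r)=I\,\I(T>r,\,C\ge r),\quad N_C(r)=I\,\I(C\le r,\,C<T),
\]
and $dM=dN_C-J\,d\Lambda$. Integrals over follow-up time without limits are over $[0,t)$. We write $\PP_n$ for the sample average, and $c$ for positive constants that do not depend on $n$.

\section{Efficient influence function}\label{sec:eif}

It is convenient to allow a general $\F_t$-measurable outcome $X$. Let $H=H(L)$ be a working function of the covariates, and let $Q(r)$ be a jointly measurable function of $r$ and the history up to $r$. We use the norms
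\[
\|X\|^2=\E_aX^2,\qquad \|H\|^2=\E H^2,\qquad \|Q\|^2=\E_a\int_0^TQ(r)^2\,dr .
\]
With $\mu(r)=\E_a\{X-Q(r)\mid T>r\}$ and $\omega=1-I/\pi_a$, define
\begin{align}
\phi(X,H,Q)&=\frac I{\pi_a}\Big\{\frac{\Delta X}{K(T)}-\E_aX\Big\}+\omega(H-\E H)+\frac1{\pi_a}\int(Q+\mu)\frac{dM}K\label{phi1}\\
&=\frac I{\pi_a}(X-\E_aX)+\omega(H-\E H)-\frac1{\pi_a}\int(X-Q-\mu)\frac{dM}K .\label{phi2}
\end{align}
The two forms agree because $I\Delta/K(T)=I-\int dM/K$. The map $\phi$ is linear in $(X,H,Q)$. Since $M$ is a martingale given $Z$, we have $\E\phi=0$ and $\E\phi^2\le c(\|X\|^2+\|H\|^2+\|Q\|^2)$.

Put $H_X=\E_a(X\mid L)$ and $Q_X(r)=\E_a(X\mid\F_r)$. For $\|X\|<\infty$, the efficient influence function of $\E_aX$ is $\phi^*(X)=\phi(X,H_X,Q_X)$ \citep{tsiatis,ragni}. For this choice $\mu=0$. By \eqref{phi2}, $\phi^*(X)$ is orthogonal to $\omega H$ and to $\int Q\,dM/K$ for all $H$ and $Q$ of finite norm. Writing $\sigma^2(X)=\E\phi^*(X)^2$, Pythagoras' theorem gives
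\begin{gather}
\E\phi(X,H,Q)^2=\sigma^2(X)+\E\phi(0,H-H_X,Q-Q_X)^2,\label{pyth}\\
\sigma^2(X)=\frac1{\pi_a}\Big\{\E_a\frac{X^2}{K(T)}-(1-\pi_a)\E H_X^2-\E_a\int_0^TQ_X^2\frac{d\Lambda}K\Big\}-(\E_aX)^2 .\label{bound}
\end{gather}

\subsection{Early deaths and the untransformed rate}

Now let $g(y)=y$. Fix $u_0\in(0,t]$, and let $\Ev=\{T_D\le u_0,\ N(T_D)=1\}$ be the event of an early death after exactly one recurrent event. We use two further conditions.
\begin{enumerate}
\item[(C2)] In arm $a$ the transitions have intensities $\lambda_{k,k+1}$ and $\lambda_{kD}$ with respect to $(\F_r)$. They may depend on the whole history, and are at most $\bar\lambda(k+1)$ on $[0,t]$ for a constant $\bar\lambda$.
\item[(C3)] The function $f=f_P$ defined by $\PP_a(\Ev,\,T_D\in du)=uf(u)\,du$ is positive and H\"older continuous, with some exponent $\alpha\in(0,1]$, on $[0,u_0]$. We put $\kappa=f(0)$.
\end{enumerate}
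Let $\lambda_{k\cdot}$ be the total intensity out of state $k$. Integration over the time $us$ of the first event gives
\[
f(u)=\E\int_0^1\lambda_{01}(us\mid L)\,\lambda_{1D}(u\mid us,L)\,
e^{-\int_0^{us}\lambda_{0\cdot}(r\mid L)dr-\int_{us}^u\lambda_{1\cdot}(r\mid us,L)dr}\,ds .
\]
Thus (C3) holds for small $u_0$ if the intensities out of states $0$ and $1$ are H\"older continuous near the origin, uniformly in $L$, and $\kappa=\E\{\lambda_{01}(0\mid L)\lambda_{1D}(0\mid0,L)\}>0$. The illness-death model with constant positive rates is an example.

\begin{prop}\label{prop:tail}
Let $g(y)=y$ and assume (C1)--(C3).
\begin{enumerate}[(a)]
\item The quantities $\psi$, $\|Y\I_{\Ev^c}\|$ and $\|Q_Y\|$ are finite, and $H_Y$ is bounded.
\item $\PP_a(Y>y)\sim\kappa/(2y^2)$ as $y\to\infty$, so that $\|Y\|=\infty$.
\item Suppose $\E\{\varphi(O)\mid Z\}-IY/\pi_a$ is a function of $(A,L)$. Then $\E\varphi^2=\infty$, and $n^{-1/2}\sum_i\varphi(O_i)$ has no normal limit.
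\end{enumerate}
\end{prop}

Appendix \ref{app:A} contains the proof. Censoring martingale integrals have mean zero given $Z$, so part (c) applies to the influence function in Theorem 4.1 of \citet{ragni}. The expansion and the normal limit stated there therefore cannot both hold for $g(y)=y$ under (C1)--(C3). Powers $g(y)=y^s$ with $0<s<1$, such as the cube root in their simulations, do have finite variance.

Only the first term of \eqref{bound} diverges at $X=Y$. Removing its singular part leaves the finite constant
\begin{equation}\label{v}
\begin{split}
v=\frac1{\pi_a}\Big\{&\int_0^{u_0}\frac{f(u)/K(u)-\kappa}u\,du+\E_a\frac{Y^2\I_{\Ev^c}}{K(T)}\\
&-(1-\pi_a)\E H_Y^2-\E_a\int_0^TQ_Y^2\frac{d\Lambda}K\Big\}-\psi^2,
\end{split}
\end{equation}
which will appear in the second term of the minimax risk.

\section{Estimation and inference under randomized treatment}\label{sec:est}

\paragraph{Augmentation.}
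In a sample of size $n$, let $n_a=\sum_iI_i$ and $R(r)=\sum_iJ_i(r)$. Put $d\widehat\Lambda=\sum_idN_{C,i}/R$, and let $\widehat K=\prod(1-d\widehat\Lambda)$ be the right-continuous Kaplan--Meier estimator. A bar denotes a risk-set average, as in $\overline Q=\sum_iJ_iQ_i/R$. Ratios with a zero denominator are set to zero. Define
\[
\widehat\Psi(X,H,Q)=\frac1{n_a}\sum_iI_i\Big\{\frac{\Delta_iX_i}{\widehat K(T_i)}-H(L_i)+\int\frac{Q_i-\overline Q}{\widehat K}\,dN_{C,i}\Big\}+\PP_nH .
\]
The estimated influence value $\widehat\phi_i$ is \eqref{phi1} with $(K,\Lambda,\E_aX,\E H,\mu)$ replaced by $(\widehat K,\widehat\Lambda,\widehat\Psi,\PP_nH,\widehat\mu)$, where
\[
\widehat\mu(r)=R(r)^{-1}\sum_jJ_j(r)\big\{\Delta_jX_j\widehat K(r)/\widehat K(T_j)-Q_j(r)\big\}.
\]

Split the data into two halves. In half $j$, compute $\widehat\Psi(X,\widehat H_j,\widehat Q_j)$ and the $\widehat\phi_i$, with $(\widehat H_j,\widehat Q_j)$ fitted on the other half. The estimator $\widehat\psi$ is the average of the two results, weighted by sample size, and $\widehat\sigma^2=n^{-1}\sum_i\widehat\phi_i^2$. The fits need only stabilize, at any rate and around any limit:
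\begin{enumerate}
\item[(W)] $\|\widehat H_j-H\|+\|\widehat Q_j-Q\|\to0$ in probability, for some fixed $H$ and $Q$ of finite norm.
\end{enumerate}

\paragraph{A fit that needs no model.}
The \emph{record} of a living patient at time $r$ consists of $r$, $L$ and the event times so far. It lies in a countable union of Euclidean spaces. Take nested partitions $\Pi_k$ of this space that generate its Borel sets, with at most $k$ cells in $\Pi_k$. Let $k=\lfloor n^{1/7}\rfloor$, and let $Y^{[k]}$ be $Y$ clipped to $[-k,k]$. For $G\in\Pi_k$, let $\tau_G$ be the time in $[0,T)$ that the record spends in $G$. On the training half, set
\[
\widehat Q=\widehat\Psi(Y^{[k]}\tau_G,0,0)\big/\widehat\Psi(\tau_G,0,0)\quad\text{on }G .
\]
Define $\widehat H$ in the same way, with partitions of the covariate space and $\tau_G=\I(L\in G)$. We call this the \emph{partition fit}.

\paragraph{Correction for early deaths.}
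Let $\Le_m$ be the Legendre polynomial of degree $m\ge0$, with $\Le_m(1)=1$. For $g(y)=y$ and $0<h\le u_0$, put
\[
q_{h,m}(u)=\frac{1-\I(u\le h)\Le_m(1-2u/h)}u,\qquad Y_{h,m}=Y\I_{\Ev^c}+q_{h,m}(T_D)\I_\Ev .
\]
This changes the outcome only for patients who die by time $h$ after exactly one event. For $m=1$, it replaces their rate $1/T_D$ by $2/h$.

The choice of $(h,m)$ depends on the smoothness of $f$ on $[0,u_0]$. For $\beta>0$, the H\"older norm $|f|_\beta$ is the largest supremum norm of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$, plus the H\"older constant of the last one with exponent $\beta-\lceil\beta\rceil+1$. Let $e_m(f;h)$ be the uniform distance on $[0,h]$ from $f$ to the polynomials of degree less than $m$, with $e_0$ the supremum norm. For $\rho>1$, put $|f|_\rho=\sup_{m\ge0}\rho^me_m(f;u_0)$. By Bernstein's theorem, $|f|_\rho<\infty$ if $f$ is bounded and analytic inside the ellipse with foci $0,u_0$ and sum of semi-axes $\rho u_0/2$ \citep[Chapter 7]{devore}.

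We consider the three cases in Table \ref{tab}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{@{}lll@{}}
\toprule
Case & Outcome $X$ & $s_n^2$\\
\midrule
Uncorrected & $Y$ & $\dfrac\kappa{\pi_a}\,\dfrac{\log n}2$\\
H\"older, $|f|_\beta<\infty$ & $Y_{h,m}$, \ $h=u_0n^{-1/(2+2\beta)}$, \ $m=\lceil\beta\rceil$ & $\dfrac\kappa{\pi_a}\,\dfrac{\log n}{2(1+\beta)}$\\
Analytic, $|f|_\rho<\infty$ & $Y_{h,m}$, \ $h=u_0$, \ $m=\Big\lceil\dfrac{\log n}{2\log\rho}\Big\rceil$ & $\dfrac{2\kappa}{\pi_a}\Big(\log\dfrac{\log n}{2\log\rho}+\gamma_E\Big)+v$\\
\bottomrule
\end{tabular}
\caption{Outcomes and variance sequences for $g(y)=y$. Here $\gamma_E$ is Euler's constant and $v$ is given by \eqref{v}.}\label{tab}
\end{table}

\begin{thm}\label{thm:clt}
Assume (C1).
\begin{enumerate}[(a)]
\item Let $g$ be any function with $\|Y\|<\infty$, take $X=Y$, and assume (W). Then
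\[
n^{1/2}(\widehat\psi-\psi)=n^{-1/2}\sum_i\phi(Y,H,Q)(O_i)+o_P(1).
\]
The limit is centered normal with variance \eqref{pyth}, which $\widehat\sigma^2$ estimates consistently.
\item Let $g(y)=y$, and assume (C2), (C3) and (W). In each case of Table \ref{tab},
\[
n^{1/2}(\widehat\psi-\psi)/s_n\xrightarrow{d}N(0,1),\qquad\widehat\sigma/s_n\xrightarrow{P}1 .
\]
\item In the settings of both (a) and (b), the partition fit satisfies (W) with $(H,Q)=(H_Y,Q_Y)$. In (a), it therefore attains the efficiency bound $\sigma^2(Y)$ at every law.
\end{enumerate}
\end{thm}

The next theorem shows that the corrected estimators are optimal. Fix a full-data law $P_0$, a censoring law and a radius $B>0$. Let $|\cdot|$ be the norm $|\cdot|_\beta$ or $|\cdot|_\rho$, according to the case. Let $\mathcal P_n$ contain all full-data laws $P$ under which $A$ is independent of $L$, $P(A=a)=\pi_a$, and
\[
\|dP/dP_0-1\|_\infty\le(\log n)^{-2},\qquad|f_P-f_{P_0}|\le B .
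\]
The normalized maximal risk of an estimator $\widetilde\psi$ is $\mathcal R_n(\widetilde\psi)=\sup_{P\in\mathcal P_n}n\,\E_P\{\widetilde\psi-\psi(P)\}^2$.

\begin{thm}\label{thm:minimax}
Let $g(y)=y$, and let $P_0$ satisfy (C1)--(C3) with $|f_{P_0}|<\infty$. Evaluate $s_n^2$ at $P_0$, and let $\widehat\psi$ use the partition fit. The infima below are over all estimators, including those that know $P_0$ and $K$.
\begin{enumerate}[(a)]
\item In the H\"older case, both $\inf_{\widetilde\psi}\mathcal R_n(\widetilde\psi)$ and $\mathcal R_n(\widehat\psi)$ equal $s_n^2+O(1)$.
\item In the analytic case, both $\inf_{\widetilde\psi}\mathcal R_n(\widetilde\psi)$ and $\mathcal R_n(\widehat\psi)$ equal $s_n^2+o(1)$.
\item In the H\"older case, every estimator with $\mathcal R_n(\widetilde\psi)\sim s_n^2$ satisfies $n\,\E_{P_0}\{\widetilde\psi-\psi(P_0)\}^2\sim s_n^2$. Hence no estimator attains the leading minimax constant for two different values of $\beta$.
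\end{enumerate}
\end{thm}

The two theorems are proved in Appendices \ref{app:B} and \ref{app:C}.

\medskip\noindent\textit{Remarks}
\begin{enumerate}[(i)]
\item The interval $\widehat\psi\pm1.96\,\widehat\sigma/\sqrt n$ has asymptotic level 95\% throughout Theorem \ref{thm:clt}, provided the variance in (a) is positive. Neither $\kappa$ nor $v$ has to be estimated separately.
\item The uncorrected case includes the estimator without augmentation, and any cross-fitted linear augmentation satisfying (W). None of these choices changes the leading variance. By contrast, if $f$ is Lipschitz, the replacement of $1/T_D$ by $2/h$ with $h=u_0n^{-1/4}$ halves it.
\item Augmentation matters in the second term. Theorem \ref{thm:minimax}(b) holds for any fit with property \eqref{unif} in Appendix \ref{app:C}, which is consistency in mean square without a rate.
\item The H\"older upper bound also holds globally. With $\widehat H_j=\widehat Q_j=0$, the normalized risk is at most $f_P(0)\log n/\{2\pi_a(1+\beta)\}+c$. This is uniform over all laws satisfying (C1) for which $|f_P|_\beta$, $\|Y\I_{\Ev^c}\|$, $1/p_0$ and the censoring hazard are below a fixed bound.
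\end{enumerate}

\section{The shared gamma frailty model}\label{sec:ex}

Consider the shared frailty design in the simulations of \citet{ragni}, with constant baseline rates. The covariate $L$ takes finitely many values, and $\xi$ is an independent gamma frailty with mean $1$ and variance $\theta$. Given $(\xi,L)$, events and death in arm $a$ occur at positive rates $\xi\lambda_1(L)$ and $\xi\lambda_d(L)$. Put $\lambda=\lambda_1+\lambda_d$.

The mean frailty of a patient who is in state $k$ at time $r$ is $(1+k\theta)/(1+\theta\lambda r)$, so (C2) holds. Moreover,
\[
f(u)=\E\big(\xi^2\lambda_1\lambda_de^{-\xi\lambda u}\big)=(1+\theta)\,\E\big\{\lambda_1\lambda_d(1+\theta\lambda u)^{-2-1/\theta}\big\}.
\]
Hence $\kappa=(1+\theta)\E(\lambda_1\lambda_d)$. The analytic case applies for every $1<\rho<x+\sqrt{x^2-1}$, where $x=1+2/(\theta u_0\max\lambda)$. In this model the ratio of the uncorrected to the corrected asymptotic variance is equivalent to $\log n/(4\log\log n)$, and so tends to infinity.

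The divergence is slow. With $\theta=1$ and the yearly HF-Action rates $\lambda_1=0.78$ and $\lambda_d=0.07$ reported by \citet{ragni}, we have $\kappa\approx0.11$. At $n=1000$ this gives $\kappa\log n/2\approx0.38$, while the variance of the latent event rate is $\theta\lambda_1^2\approx0.61$. The constant term is therefore relevant at realistic sample sizes.

\section{Discussion}\label{sec:disc}

Under (C1)--(C3), the leading term of the risk for the untransformed PWWA estimand comes from patients who have one event and die soon after entry. The rest of the history contributes a bounded term, which is minimized by efficient augmentation.

The results are asymptotic, and we have not studied finite-sample performance. The partition fit shows that efficiency needs no model, but other regression methods may be preferable in small trials. The correction requires a smoothness level to be specified, and Theorem \ref{thm:minimax}(c) shows that this cannot be avoided if the exact H\"older constant is wanted. History-dependent censoring and intensities that are unbounded at entry are not covered.

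\appendix

\section{Early deaths and the corrected outcome}\label{app:A}

\subsection*{Proof of Proposition \ref{prop:tail}}
Given $L$, the process $N$ is stochastically dominated by a pure birth process with rates $\bar\lambda(k+1)$. Hence $\PP_a\{N(u)\ge k\mid L\}\le(1-e^{-\bar\lambda u})^k$, and
\[
\E_a(Y^2\I_{\Ev^c}\mid L)\le\frac{\E_a\{N(t)^2\mid L\}}{u_0^2}+\sum_{k\ge2}\int_0^{u_0}\frac{k^2}{u^2}\,\bar\lambda(k+1)(1-e^{-\bar\lambda u})^k\,du\le c .
\]
The last step uses $(1-e^{-\bar\lambda u})^k\le(\bar\lambda u)^2(1-e^{-\bar\lambda u_0})^{k-2}$.

On $\{T>r\}$, consider the conditional subdensity of $T_D$ on $\Ev$, given $\F_r$, at a point $u>r$. It is at most $2\bar\lambda^2u$ if $N(r)=0$, at most $2\bar\lambda$ if $N(r)=1$, and zero otherwise. Therefore $\E_a(Y\I_\Ev\mid L)\le c$, and $\E_a(Y\I_\Ev\mid\F_r)\le c\{1+\log_+(u_0/r)\}$ on $\{T>r\}$. With Jensen's inequality for $Y\I_{\Ev^c}$, this proves (a).

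For (b), we have $\PP_a(\Ev,Y>y)=\int_0^{1/y}uf(u)\,du\sim\kappa/(2y^2)$. By (a), $\PP_a(\Ev^c,Y>y)=o(y^{-2})$.

For (c), suppose $\E\varphi^2<\infty$. Then $\E(\varphi\mid Z)-\E(\varphi\mid A,L)=I(Y-H_Y)/\pi_a$ is square integrable, which contradicts (a) and (b). Finally, an i.i.d.\ sum divided by $n^{1/2}$ has a normal limit only if its terms have finite variance \citep[Section XVII.5]{feller}. \qed

\subsection*{Bias and variance of the corrected outcome}

\begin{lem}\label{lem:leg}
Assume (C1)--(C3) and $g(y)=y$. Write $q=q_{h,m}$ and $\ell(h,m)=\log(u_0/h)+2\sum_{j=1}^m1/j$.
\begin{enumerate}[(a)]
\item $0\le q(u)\le\min\{2/u,(m+1)^2/h\}$, and $\int_0^{u_0}uq(u)^2\,du=\ell(h,m)$.
\item $|\E_aY_{h,m}-\psi|\le h(2m+1)^{-1/2}e_m(f;h)$.
\item Suppose that $h\to0$, or that $h=u_0$ and $m\to\infty$. Then $\|H_{Y_{h,m}}-H_Y\|+\|Q_{Y_{h,m}}-Q_Y\|\to0$, and
\[
\sigma^2(Y_{h,m})=\kappa\,\ell(h,m)/\pi_a+v+o(1).
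\]
\end{enumerate}
\end{lem}

\begin{proof}
We use standard properties of Legendre polynomials \citep{szego}. On $[-1,1]$, $|\Le_m|\le1$ and $|\Le_m'|\le m(m+1)/2$. The polynomial $\Le_m$ is orthogonal to those of lower degree, and $\int_{-1}^1\Le_m^2=2/(2m+1)$. Also $\Le_m(x)\to0$ for $|x|<1$.

The bounds on $q$ follow from the first two properties. On $[0,h]$, $q$ is a polynomial of degree less than $m$. By orthogonality,
\[
\int_0^huq^2\,du=\int_0^hq\,du=\int_{-1}^1\frac{1-\Le_m(x)}{1-x}\,dx=\sum_{j=1}^m\frac2j .
\]
The last step integrates the Christoffel--Darboux identity $j\{\Le_{j-1}(x)-\Le_j(x)\}/(1-x)=\sum_{i<j}(2i+1)\Le_i(x)$. The interval $(h,u_0]$ contributes $\log(u_0/h)$, which proves (a).

For (b), $\psi-\E_aY_{h,m}=\int_0^h\Le_m(1-2u/h)f(u)\,du$. Subtract from $f$ a polynomial of degree less than $m$, and apply the Cauchy--Schwarz inequality.

For (c), we have $0\le Y_{h,m}\le2Y$ and $Y_{h,m}\to Y$ almost surely. Conditional dominated convergence, followed by dominated convergence and Proposition \ref{prop:tail}(a), gives the convergence in norm. Next,
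\begin{equation}\label{sing}
\E_a\frac{Y_{h,m}^2\I_\Ev}{K(T)}=\kappa\,\ell(h,m)+\int_0^{u_0}uq^2\Big(\frac fK-\kappa\Big)du .
\end{equation}
Here $uq^2\le4/u$, $uq^2\to1/u$ almost everywhere, and $|f/K-\kappa|\le cu^\alpha$. The integral therefore converges to the one in \eqref{v}. Substitution in \eqref{bound} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{app:B}

Since the outcome changes with $n$, we need a linearization that is uniform in the outcome.

\begin{lem}\label{lem:lin}
Assume (C1). Let $(X,H,Q)$ be fixed functions with $\|X\|^2+\|H\|^2+\|Q\|^2\le1$, and put $\phi=\phi(X,H,Q)$.
\begin{enumerate}[(a)]
\item For $n\ge4/p_0$, $\E\{\widehat\Psi(X,H,Q)-\E_aX-\PP_n\phi\}^2\le c/n^2$. The constant depends only on a lower bound for $p_0$ and an upper bound for the censoring hazard.
\item $\PP_n(\widehat\phi-\phi)^2\to0$ in probability, uniformly in $(X,H,Q)$.
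\end{enumerate}
By linearity, both statements scale with $\|X\|^2+\|H\|^2+\|Q\|^2$.
\end{lem}

\begin{proof}
We use the filtration that reveals all the $Z_i$ at time zero and the $N_{C,i}$ as time passes. In it the $M_i$ are orthogonal martingales. Let $\Omega$ be the event that at least $np_0/2$ patients in arm $a$ have $T_D\wedge C>t$. On $\Omega$ we have $R\ge np_0/2$, $\widehat K\ge p_0/2$ and $\widehat\Lambda\le2/p_0$ on $[0,t)$.

\emph{Step 1: the complement of $\Omega$.} Positive values of $\widehat K$ are at least $1/n$. So the error in (a) is at most $cn$ times a sum of $O(n^2)$ terms of the forms $1$, $I_i|X_i|$, $|H(L_i)|$, $|\phi(O_i)|$ and $\int J_j|Q_j|\,dN_{C,i}$. Each term has second moment at most $c$ and involves at most two patients. On $\Omega^c$, fewer than $np_0/2$ of the remaining patients are in arm $a$ with $T_D\wedge C>t$. That event is independent of the term and has probability at most $ce^{-n/c}$. Thus $\Omega^c$ contributes at most $c/n^2$ in (a).

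\emph{Step 2: an exact identity on $\Omega$.} Consider the process
\[
r\mapsto\sum_iI_iX_i\{1-N_{C,i}(r)\}/\widehat K(T_i\wedge r).
\]
It starts at $\sum_iI_iX_i$ and ends at $\sum_iI_i\Delta_iX_i/\widehat K(T_i)$. When patient $i$ is censored at $r$, we have $\widehat K(r)=\widehat K(r-)\{1-1/R(r)\}$, and the process jumps by $\{\overline X(r)-X_i\}/\widehat K(r)$. Put $U_i=X_i-Q_i$. Since $\sum_iJ_i(U_i-\overline U)=0$, we obtain
\begin{equation}\label{exact}
\widehat\Psi=\frac1{n_a}\sum_iI_i\{X_i-H(L_i)\}+\PP_nH-\frac1n\sum_i\int w_n(U_i-\overline U)\,dM_i,
\end{equation}
with the bounded predictable weight
\[
w_n(r)=\frac{n\,\I\{R(r)\ge np_0/2\}}{n_a\widehat K(r-)\{1-1/R(r)\}} .
\]

\emph{Step 3: comparison with \eqref{phi2}.} Let $\xi=X-H-\E_a(X-H)$. The first two terms of \eqref{exact} differ from the corresponding part of $\E_aX+\PP_n\phi$ by $\{n_a^{-1}-(n\pi_a)^{-1}\}\sum_iI_i\xi_i$. Conditioning on the treatments bounds its second moment on $\{n_a\ge np_0/2\}$ by $c/n^2$.

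Put $w=1/(\pi_aK)$. On $\{R(r)\ge np_0/2\}$, Duhamel's equation gives
\[
\frac{\widehat K(r)}{K(r)}-1=-\int_0^r\frac{\widehat K(s-)}{K(s)}\,\frac{\I\{R(s)\ge np_0/2\}}{R(s)}\sum_idM_i(s).
\]
By Doob's inequality, the supremum of this martingale has second moment at most $c/n$. It follows that $\E\{w_n(r)-w(r)\}^2\le c/n$ for all $r<t$.

The difference between the martingale terms of \eqref{exact} and $\PP_n\phi$ has second moment
\[
\frac1{n^2}\int\E\Big\{(w_n-w)^2\sum_iJ_i(U_i-\overline U)^2+w^2R\,(\overline U-\mu)^2\Big\}\,d\Lambda .
\]
Fix $r$. Condition on the treatments, on the risk set at $r$, and on the exit times and exit types of the patients who have left it. This determines $w_n(r)$. The $U_i(r)$ of the patients at risk remain i.i.d., with the law of $U(r)$ given $A=a$ and $T>r$. The integrand is therefore at most
\[
\{n\E(w_n-w)^2+w^2\}\operatorname{var}_a\{U(r)\mid T>r\}\le c\,\E_a\{U(r)^2\I(T>r)\}.
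\]
Integration proves (a).

\emph{Step 4: the estimated influence values.} We work on $\Omega$. For any processes $F_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\frac1n\sum_i\Big\{\int|F_i|\,(dN_{C,i}+J_i\,d\widehat\Lambda)\Big\}^2\le\frac cn\sum_i\int F_i^2\,(dN_{C,i}+J_i\,d\widehat\Lambda).
\end{equation}
First take $F_i=\widehat\mu-\mu$. The right side is then $2cn^{-1}\sum_i\int(\widehat\mu-\mu)^2dN_{C,i}$. Replacing $\widehat K$ by $K$ in $\widehat\mu$ changes it uniformly by $o_P(1)\PP_n(I|X|)$. After this replacement, $R(\widehat\mu-\mu)=\sum_j\zeta_j$, where
\[
\zeta_j(r)=J_j(r)\{\Delta_jX_jK(r)/K(T_j)-Q_j(r)-\mu(r)\}.
\]
These variables are i.i.d.\ and centered, so $\E\int(\sum_{j\ne i}\zeta_j)^2dN_{C,i}\le cn$. Also $\E\int\zeta_i^2\,dN_{C,i}=\E\int(Q_i+\mu)^2dN_{C,i}\le c$. As $R\ge np_0/2$, the right side of \eqref{cs} is $o_P(1)$. We may thus replace $\widehat\mu$ by $\mu$ in $\widehat\phi_i$.

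Next take $F_i=Q_i+\mu$, for which the right side of \eqref{cs} has bounded expectation. We may thus replace $\widehat K$ by $K$. Replacing $\widehat\Lambda$ by $\Lambda$ then changes $\widehat\phi_i$ by
\[
\int wJ_i(Q_i+\mu)\,\I(R\ge np_0/2)\,R^{-1}\sum_jdM_j,
\]
which has second moment at most $c/n$. Finally, $\widehat\Psi-\E_aX$ and $\PP_nH-\E H$ are $O_P(n^{-1/2})$. All these bounds are uniform, which proves (b).
\end{proof}

\subsection*{Parts (a) and (b)}
For any fixed $(H,Q)$, write
\begin{equation}\label{decomp}
n^{1/2}(\widehat\psi-\E_aX)=\Gamma_1+\Gamma_2+\Gamma_3,\qquad\Gamma_1=n^{-1/2}\sum_i\phi(X,H,Q)(O_i),
\end{equation}
where $\Gamma_2=n^{-1/2}\sum_j\sum_{i\text{ in half }j}\phi(0,\widehat H_j-H,\widehat Q_j-Q)(O_i)$ and $\Gamma_3$ is the remainder. Condition on the training data for half $j$. Its contribution to $\Gamma_2$ is centered, with second moment at most $c(\|\widehat H_j-H\|^2+\|\widehat Q_j-Q\|^2)$. By Lemma \ref{lem:lin}(a), its contribution to $\Gamma_3$ has second moment at most $c(\|X\|^2+\|\widehat H_j\|^2+\|\widehat Q_j\|^2)/n$.

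Under (W), it follows that $\Gamma_2+\Gamma_3=o_P(1)$ whenever $\|X\|^2=o(n)$. In the same way, Lemma \ref{lem:lin}(b) gives
\begin{equation}\label{sighat}
\widehat\sigma=\{\PP_n\phi(X,H,Q)^2\}^{1/2}+o_P(1+\|X\|).
\end{equation}
Part (a) now follows from the central limit theorem and the law of large numbers.

For (b), let $Y_n=Y_{h,m}$. In the uncorrected case take $m=0$ and $h=n^{-1/2}(\log n)^{-1/4}$. Then $Y_n=Y$ for all patients in arm $a$, except with probability $O(nh^2)=o(1)$, so we may use $X=Y_n$ in this case too. In the H\"older case, Taylor's theorem gives $e_m(f;h)\le|f|_\beta h^\beta$. In the analytic case, $e_m(f;u_0)\le|f|_\rho n^{-1/2}$. By Lemma \ref{lem:leg}(b),
\begin{equation}\label{bias}
n^{1/2}|\E_aY_n-\psi|\le
\begin{cases}
c(\log n)^{-1/4}&\text{(uncorrected)},\\
c|f|_\beta&\text{(H\"older)},\\
c|f|_\rho(\log n)^{-1/2}&\text{(analytic)}.
\end{cases}
\end{equation}
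Each bound is $o(s_n)$.

By Lemma \ref{lem:leg} and \eqref{pyth}, $\|Y_n\|=O(s_n)$ and $\E\phi(Y_n,H,Q)^2\sim s_n^2$. Moreover,
\[
\phi(Y_n,H,Q)=\phi(Y_n\I_\Ev,0,0)+\phi(Y\I_{\Ev^c},H,Q).
\]
The first term is bounded by $c(m+1)^2/h=o(n^{1/2}s_n)$, and the second is a fixed square-integrable function. Lindeberg's condition therefore holds. It gives both $\Gamma_1/s_n\to N(0,1)$ in distribution and $\PP_n\phi(Y_n,H,Q)^2/s_n^2\to1$ in probability. With \eqref{decomp}--\eqref{bias}, this proves (b).

\subsection*{Part (c)}
Let $\nu(G)=\E_a\tau_G$. This defines a finite measure on the space of records, and its $L^2$ norm is $\|\cdot\|$. Let $Q^k$ equal $\E_a(Y^{[k]}\tau_G)/\nu(G)$ on $G\in\Pi_k$. Both $Q^k$ and $\widehat Q$ are bounded by $k$. On $G$,
\[
\nu(G)|\widehat Q-Q^k|\le|\widehat\Psi(Y^{[k]}\tau_G,0,0)-\E_a(Y^{[k]}\tau_G)|+k\,|\widehat\Psi(\tau_G,0,0)-\nu(G)| .
\]
By Lemma \ref{lem:lin}(a), the right side has expectation at most $ckn^{-1/2}$. Multiplying by $2k$ and summing over the cells gives
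\begin{equation}\label{hist}
\E\|\widehat Q-Q^k\|^2\le ck^3n^{-1/2}\to0 .
\end{equation}

The function $Q^k$ is the $L^2(\nu)$ projection of $Q_{Y^{[k]}}$ onto the functions that are constant on the cells. In both settings $\|Q_{|Y|}\|<\infty$, so $\|Q_{Y^{[k]}}-Q_Y\|\to0$ by dominated convergence. The projections of $Q_Y$ converge to $Q_Y$ by martingale convergence. Hence $\|Q^k-Q_Y\|\to0$. The argument for $\widehat H$ is the same. \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:C}

Quantities without a label $P$ are evaluated at $P_0$. Put $\delta_n=(\log n)^{-2}$.

\subsection*{Upper bounds}
Let $P\in\mathcal P_n$. By Bayes' formula, every conditional expectation of a nonnegative variable under $P$ is within a factor $1+O(\delta_n)$ of its value under $P_0$. The same holds for the cell averages $Q^k$. The bound \eqref{hist} is uniform over $\mathcal P_n$. Therefore
\begin{equation}\label{unif}
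\sup_{P\in\mathcal P_n}\E_P\big(\|\widehat H_j-H_Y\|^2+\|\widehat Q_j-Q_Y\|^2\big)\to0 .
\end{equation}
Since $Y_n\ge0$, the same observation and Lemma \ref{lem:leg}(c) allow us to replace $(H_Y,Q_Y)$ in \eqref{unif} by $(H^P_{Y_n},Q^P_{Y_n})$.

Apply \eqref{decomp} under $P$ with this last pair. Then $\E_P\Gamma_1^2=\sigma_P^2(Y_n)$. Uniformly in $P$, we have $\E_P\Gamma_2^2=o(1)$ and $\E_P\Gamma_3^2=O(\log n/n)$. Both $\Gamma_1$ and $\Gamma_2$ are centered. They are also uncorrelated: condition on the training half and use the orthogonality stated before \eqref{pyth}. Consequently,
\[
n\,\E_P\{\widehat\psi-\psi(P)\}^2=\sigma_P^2(Y_n)+n\{\E_{P,a}Y_n-\psi(P)\}^2+o(1).
\]
Each term of \eqref{bound} is $O(\log n)$ and changes by a factor $1+O(\delta_n)$ between $P_0$ and $P$. So $\sigma_P^2(Y_n)=\sigma^2(Y_n)+o(1)$. The bias bound \eqref{bias} holds under $P$, with $|f_P|\le|f|+B$. Lemma \ref{lem:leg}(c) now gives the upper bounds in (a) and (b).

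For Remark (iv), take $H=Q=0$ in \eqref{decomp}, so that $\Gamma_2=0$. By \eqref{phi2}, $\E_P\Gamma_1^2\le\pi_a^{-1}\E_{P,a}\{Y_n^2/K(T)\}$. The claim follows from \eqref{sing} and \eqref{bias}.

\subsection*{One-dimensional submodels}
For an $\F_t$-measurable $V$ with $\E_aV=0$ and $\|V\|<\infty$, define
\[
S(V)=IV+(1-I)H_V,\qquad\overline S(V)=\E\{S(V)\mid O\}.
\]
Jensen's inequality and \eqref{phi2} give, for $\|X\|<\infty$,
\begin{equation}\label{score}
\E\overline S(V)^2\le\pi_a\|V\|^2+(1-\pi_a)\|H_V\|^2\le\|V\|^2,\qquad\E\{\phi^*(X)\overline S(V)\}=\E_a(XV).
\end{equation}

For bounded $V$, let $dP_\epsilon=\{1+\epsilon S(V)\}\,dP_0$ for $|\epsilon|\le\epsilon_n$, where $\eta=\epsilon_n\|V\|_\infty<1$. We have $\E\{S(V)\mid A,L\}=H_V$, a centered function of $L$. So $P_\epsilon$ preserves $\pi_a$ and the independence of $A$ and $L$. Also,
\[
\psi(P_\epsilon)=\psi+\epsilon\dot\psi,\quad\dot\psi=\E_a(YV),\qquad f_{P_\epsilon}(u)=f(u)\{1+\epsilon\,\E_a(V\mid\Ev,T_D=u)\}.
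\]
The likelihood ratio of $O$ is $1+\epsilon\overline S(V)$. The Fisher information is therefore at most $\mathcal I=\E\overline S(V)^2/(1-\eta)$.

Take the prior with density proportional to $(1-\epsilon^2/\epsilon_n^2)^2$, whose information is $10/\epsilon_n^2$. The van Trees inequality \citep{gill} bounds the Bayes risk below by $\dot\psi^2/(n\mathcal I+10/\epsilon_n^2)$. If the submodel lies in $\mathcal P_n$, the inequality $x^2/y\ge2x-y$ gives, for every estimator,
\begin{equation}\label{vt}
\mathcal R_n(\widetilde\psi)\ge2\dot\psi-\frac{\E\overline S(V)^2}{1-\eta}-\frac{10}{n\epsilon_n^2}.
\end{equation}

\subsection*{Lower bound in the H\"older case}
Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $h=u_0n^{-1/(2+2\beta)}$, put $z_n(u)=\chi(u/h)/u$ and
\[
V_n=\frac{\kappa z_n(T_D)}{\pi_af(T_D)}\I_\Ev-c_n\I_{\Ev^c},
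\]
where $c_n$ makes $\E_aV_n=0$. The first term lies between $0$ and $cY$, and $\PP_a(\Ev^c)>0$. By Proposition \ref{prop:tail}(a), $c_n$ and $H_{V_n}$ are uniformly bounded.

We have $f_{P_\epsilon}-f=\epsilon\kappa z_n/\pi_a$. All derivatives of $\chi(x)/x$ are bounded, so $|z_n|_\beta\le ch^{-1-\beta}=O(n^{1/2})$. Take $\epsilon_n=c_0n^{-1/2}$ with $c_0$ small. Then $\eta=O(n^{-\beta/(2+2\beta)})$, and the submodel lies in $\mathcal P_n$ for large $n$. Using \eqref{score} and $|\kappa/f(u)-1|\le cu^\alpha$, we find
\begin{equation}\label{holder}
\begin{split}
\dot\psi&=\frac\kappa{\pi_a}\int_0^{u_0}z_n\,du+O(1)=s_n^2+O(1),\\
\E\overline S(V_n)^2&\le\frac{\kappa^2}{\pi_a}\int_0^{u_0}\frac{uz_n^2}f\,du+O(1)=s_n^2+O(1).
\end{split}
\end{equation}
Now \eqref{vt} gives $\mathcal R_n(\widetilde\psi)\ge s_n^2-c$. This proves (a).

\subsection*{Lower bound in the analytic case}
An error of order $o(1)$ requires a submodel whose score is close to the whole efficient influence function, while $f$ changes only by a polynomial. Let
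\[
m'=\big\lfloor(\tfrac12\log n-4\log\log n)/\log\rho\big\rfloor,\qquad q_n=q_{u_0,m'},\qquad X_n=Y_{u_0,m'} .
\]
By Lemma \ref{lem:leg}(c), $\sigma^2(X_n)=s_n^2+o(1)$.

\emph{Step 1: the least favorable direction for $X_n$.} Write $H_n=H_{X_n}$ and $Q_n=Q_{X_n}$, and put
\[
V_n^*=H_n-\E_aX_n+\frac1{\pi_a}\Big\{\frac{X_n}{K(T)}-H_n-\int_0^TQ_n\frac{d\Lambda}K\Big\}.
\]
On $\{T>r\}$ we have $1/K(T)=1/K(r)+\int_r^Td\Lambda/K$, and hence
\[
\E_a(V_n^*\mid\F_r)=H_n-\E_aX_n+\frac1{\pi_a}\Big\{\frac{Q_n(r)}{K(r)}-H_n-\int_0^rQ_n\frac{d\Lambda}K\Big\}.
\]
In particular, $\E_a(V_n^*\mid L)=H_n-\E_aX_n$ and $\E_aV_n^*=0$. Compare with \eqref{phi1} for an uncensored patient in arm $a$, for one censored at $r$, and for a patient in the other arm. This shows that $\overline S(V_n^*)=\phi^*(X_n)$. By \eqref{score}, every centered $V$ of finite norm satisfies
\begin{equation}\label{dual}
2\E_a(X_nV)-\E\overline S(V)^2=\sigma^2(X_n)-\E\overline S(V_n^*-V)^2\ge\sigma^2(X_n)-\|V_n^*-V\|^2 .
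\end{equation}

\emph{Step 2: its singular part.} Let $\Xi_n=\kappa q_n(T_D)\I_\Ev/\{\pi_af(T_D)\}$. On $\Ev$, the difference $X_n/\{\pi_aK(T)\}-\Xi_n$ converges almost surely. It is bounded there by $cT_D^{\alpha-1}$, which is square integrable against $uf(u)\,du$. The other terms of $V_n^*$ converge in norm by Lemma \ref{lem:leg}(c). Hence $V_n^*-\Xi_n$ converges in $L^2(\PP_a)$ to some $W^*$.

\emph{Step 3: approximation of the remainder.} Fix $\varepsilon>0$. Choose a bounded $\F_t$-measurable $W_0$ with $\|W_0-W^*\|<\varepsilon$, and let $w_0(u)=\E_a(W_0\mid\Ev,T_D=u)$. Since $f$ is bounded away from zero, there is a polynomial $p$ with $\int_0^{u_0}(p-fw_0)^2(u/f)\,du<\varepsilon^2$. Put
\[
W=W_0+(p/f-w_0)(T_D)\I_\Ev,\qquad V_n=\Xi_n+W-c_n\I_{\Ev^c},
\]
where $c_n$ makes $\E_aV_n=0$. Then $W$ is bounded and $\|W-W^*\|<2\varepsilon$. Since $c_n=\E_a(\Xi_n+W-V_n^*)/\PP_a(\Ev^c)$,
\begin{equation}\label{approx}
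\limsup_n\|V_n-V_n^*\|\le2\varepsilon\{1+\PP_a(\Ev^c)^{-1/2}\}.
\end{equation}

\emph{Step 4: the bound.} Along the submodel with direction $V_n$,
\[
f_{P_\epsilon}-f=\epsilon z_n,\qquad z_n=\kappa q_n/\pi_a+p .
\]
For large $n$, $z_n$ is a polynomial of degree less than $m'$. By Lemma \ref{lem:leg}(a), $\|z_n\|_\infty$ and $\|V_n\|_\infty$ are $O(\log^2n)$. Thus $|z_n|_\rho\le\rho^{m'}\|z_n\|_\infty=O(n^{1/2}/\log^2n)$. With $\epsilon_n=n^{-1/2}\log n$, the submodel lies in $\mathcal P_n$ for large $n$. Moreover, $\eta\,\E\overline S(V_n)^2\to0$ and $n\epsilon_n^2\to\infty$. By orthogonality,
\[
\dot\psi-\E_a(X_nV_n)=\int_0^{u_0}\Le_{m'}(1-2u/u_0)\,z_n(u)\,du=0 .
\]
Combining \eqref{vt}, \eqref{dual} and \eqref{approx} gives $\liminf_n\{\inf_{\widetilde\psi}\mathcal R_n(\widetilde\psi)-s_n^2\}\ge-c\varepsilon^2$, with $c$ independent of $\varepsilon$. Letting $\varepsilon\to0$ proves (b).

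\subsection*{Part (c)}
We adapt the differential inequality argument of \citet{hodges}. Parametrize the H\"older submodel by $\vartheta=n^{1/2}\epsilon\dot\psi/s_n$. By \eqref{holder}, the range of $\vartheta$ expands to the real line. The information about $\vartheta$ in the sample is at most $1+o(1)$, uniformly over this range.

Let $b_n(\vartheta)$ be the bias of $\widetilde\vartheta=n^{1/2}\{\widetilde\psi-\psi(P_0)\}/s_n$ as an estimator of $\vartheta$. It is a polynomial in $\vartheta$, because the likelihood is. The assumption on $\mathcal R_n(\widetilde\psi)$ and the Cram\'er--Rao inequality give, uniformly,
\[
b_n^2+(1+b_n')^2\le1+o(1).
\]
So $b_n$ and $b_n'$ are uniformly bounded, and $2b_n'\le-b_n^2+o(1)$.

Every subsequence therefore has a further subsequence that converges locally uniformly. Its limit $b$ is bounded, and satisfies $2\{b(y)-b(x)\}\le-\int_x^yb^2$ for all $x<y$. Thus $b$ is monotone and square integrable on the real line, which forces $b=0$. Hence $b_n\to0$ pointwise.

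For fixed $\vartheta\ne0$, the Cauchy--Schwarz inequality applied to $\widetilde\vartheta$ and the likelihood ratio gives
\[
\operatorname{var}_{P_0}\widetilde\vartheta\ge\frac{\{\vartheta+b_n(\vartheta)-b_n(0)\}^2}{\{1+\epsilon^2\E\overline S(V_n)^2\}^n-1}\ge\frac{\vartheta^2}{e^{\vartheta^2}-1}-o(1).
\]
Letting $\vartheta\to0$ yields $\liminf_n\E_{P_0}\widetilde\vartheta^2\ge1$. The matching upper bound holds because $P_0\in\mathcal P_n$.

Finally, suppose $|f|_{\beta'}<\infty$ for some $\beta'>\beta$. The law $P_0$ also belongs to the neighborhood for $\beta'$, whose leading minimax constant is strictly smaller. So $\widetilde\psi$ does not attain that constant. \qed

\begin{thebibliography}{99}\small
\bibitem[Baer et al.(2023)]{baer} Baer, B. R., Bui, T., Mork, D., Strawderman, R. L. and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.
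\bibitem[Bang and Tsiatis(2000)]{bang} Bang, H. and Tsiatis, A. A. (2000). Estimating medical costs with censored data. \emph{Biometrika} 87, 329--343.
\bibitem[Chernozhukov et al.(2018)]{chern} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\bibitem[Cortese and Scheike(2026)]{cortese} Cortese, G. and Scheike, T. H. (2026). Efficient estimation of regression models for recurrent events in presence of terminal events. arXiv:2611.06431.
\bibitem[DeVore and Lorentz(1993)]{devore} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.
\bibitem[Fang et al.(2026)]{fang} Fang, X., Zhao, D. and Li, F. (2026). Doubly robust estimation of while-alive estimands in individually-randomized and cluster-randomized trials. arXiv:2608.15969.
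\bibitem[Feller(1971)]{feller} Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Hodges and Lehmann(1951)]{hodges} Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cram\'er--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium}, 13--22.
\bibitem[Khan and Tamer(2010)]{khan} Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.
\bibitem[Ma and Wang(2020)]{ma} Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \emph{Journal of the American Statistical Association} 115, 1851--1860.
\bibitem[Mao(2023)]{mao} Mao, L. (2023). Nonparametric inference of general while-alive estimands for recurrent events. \emph{Biometrics} 79, 1749--1760.
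\bibitem[Mou et al.(2023)]{mou} Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\bibitem[Peng(2001)]{peng} Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statistics \& Probability Letters} 52, 255--264.
\bibitem[Ragni et al.(2026)]{ragni} Ragni, A., Martinussen, T. and Scheike, T. (2026). Nonparametric estimation of the patient-weighted while-alive estimand. \emph{Biometrical Journal} 68, e70143. arXiv:2412.03246.
\bibitem[Rytgaard and van der Laan(2024)]{rytgaard} Rytgaard, H. C. W. and van der Laan, M. J. (2024). Nonparametric efficient causal estimation of the intervention-specific expected number of recurrent events with continuous-time targeted maximum likelihood and highly adaptive lasso estimation. arXiv:2404.01736.
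\bibitem[Sasaki and Ura(2022)]{sasaki} Sasaki, Y. and Ura, T. (2022). Estimation and inference for moments of ratios with robustness against large trimming bias. \emph{Econometric Theory} 38, 66--112.
\bibitem[Schmidli et al.(2023)]{schmidli} Schmidli, H., Roger, J. H. and Akacha, M. (2023). Estimands for recurrent event endpoints in the presence of a terminal event. \emph{Statistics in Biopharmaceutical Research} 15, 238--248.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[Tsiatis(2006)]{tsiatis} Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.
\bibitem[Westling et al.(2021)]{westling} Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.
\bibitem[Zhu et al.(2026)]{zhu} Zhu, Y., Shao, J., Liu, D. and Hu, X. (2026). Resolution is not accessibility: coupled minimax risk for reduced statistical experiments. arXiv:2611.02914.
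\end{thebibliography}

\end{document}
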